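\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}_\nu}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\col}[1]{\|#1\|_{\mathrm{col}}}
\newcommand{\Lopt}{L_{\mathrm{opt}}}
\newcommand{\Lest}{L_{\mathrm{est}}}
\newcommand{\Ne}{\mathsf{N}_\Delta}
\newcommand{\eps}{\varepsilon}

\title{Optimization on Arbitrary Graphs:\\ Query Complexity via Doeblin's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

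\begin{document}
\maketitle

\begin{abstract}
This paper determines how many noisy queries are needed to maximize, or to estimate uniformly, a H\"older function of any order $\nu$ on any weighted graph. At accuracy $\eps$ the graph behaves like a bandit with $K(\eps^{2/\nu})$ unrelated arms, where $K(t)$ is the value of a linear program defined by the resolvent of the graph Laplacian. The upper and lower bounds hold graph by graph, with constants that depend only on $\nu$. They match for uniform estimation, and for optimization when $\nu\le2$. For optimization with $\nu>2$ they match up to a factor $\log K$, which cannot be replaced by a constant. On undirected graphs $K(t)$ is comparable to the number of Laplacian eigenvalues below $1/t$, up to an unavoidable logarithmic change of scale, whatever the eigenvectors are. For point clouds on a hidden manifold, our method has no error floor due to the unknown geometry.
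\end{abstract}

\section{Introduction}
Many search spaces are known only through similarities between their elements. Molecules, items in a catalog and samples from an unknown surface can all be arranged in a weighted graph, and one expects an objective that is smooth along the graph to be optimizable with few evaluations. Kim, Sanz-Alonso and Yang \cite{KSY} justified this expectation for neighborhood graphs of point clouds on a manifold. Their method models the objective by a graph Gaussian process, and their analysis rests on convergence of the graph eigenpairs to those of the manifold. The resulting regret bound has a floor, equal to the error of this approximation times the square root of the number of retained eigenvectors. They close by proposing to use graphs for discrete optimization with no manifold in the background, where such a continuum analysis is unavailable.

We study that general problem:
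\begin{equation}\label{eq:problem}
\text{maximize } f(x),\qquad x\in V,
\end{equation}
where $V$ is the vertex set of a weighted graph with $N$ vertices and $f$ is accessible through noisy evaluations. The objective is smooth with respect to the graph Laplacian $\Delta$; a typical assumption is $\max_x|\Delta^rf(x)|\le1$. Nothing is assumed about the graph. It may be directed or disconnected, and it may have widely varying degrees, parts of different dimensions, or localized eigenvectors. We ask how much a given graph reduces the number of evaluations needed to solve \eqref{eq:problem}, and which property of the graph is responsible.

\subsection{Overview of our Approach}
The resolvent $R_t=(I+t\Delta)^{-1}$ is both a graph Mat\'ern kernel and the transition matrix of a Markov chain. We use the second property. Let $K(t)$ be twice the least mass of a measure that covers half of every row of $R_t$. This is a quantitative form of Doeblin's condition, and we call $K(t)$ the \emph{Doeblin number}.

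The covered part of $R_t$ can be estimated by sampling from the covering measure. The uncovered part is a strict contraction in the uniform norm, so a Neumann series eliminates it. The outcome is a matrix $U$ of bounded norm that reproduces smooth functions to any prescribed order, and whose rows are all dominated by one measure of mass $O(K(t))$. Applying $U$ twice to importance-weighted data gives a uniform error bound with no dependence on $N$.

Conversely, if no smaller covering measure exists, then about $K(t)$ rows of $R_t$ put substantial mass on disjoint sets. Smoothing the indicators of those sets gives bumps among which a maximum can be hidden.

\subsection{Contributions and Related Work}
Theorem \ref{thm:main} characterizes the query complexity of \eqref{eq:problem} for every graph and every order of smoothness. Theorem \ref{thm:spectral} shows that on undirected graphs the answer can be read from the eigenvalues alone, up to logarithms. We know of no earlier characterization for higher-order H\"older classes that holds without geometric assumptions. Corollary \ref{cor:manifold} returns to the setting of \cite{KSY} and removes the floor.

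Spectral bandits \cite{Kocak} and kernel bandits \cite{Camilleri} treat objectives in a Hilbert ball. For such balls, Ma and Scarlett \cite{MaScarlett} recently proved a nearly matching lower bound on cumulative regret for general kernels. Theirs is the closest result in generality. A H\"older ball is not an ellipsoid, however, and treating it as a misspecified linear or kernel model multiplies the approximation error by the square root of the effective dimension \cite{Bogunovic,KSY}. That factor is necessary for general features \cite{LSW}. Maran and Szepesv\'ari \cite{Maran} reduce or remove it under assumptions on the eigenfunctions. In our bounds it is a constant on every graph.

For smoothness of order at most one, Lipschitz bandits have a theory on general metric spaces \cite{KSU}. Minimax estimation at higher orders has been studied under volume and heat kernel bounds \cite{CKP}, and in mean square under a Weyl law for the graph \cite{Kirichenko}. Mean-square rates on random geometric graphs appear in \cite{Green,RosaRousseau}, and Bayesian optimization on metric graphs in \cite{LSY}. The maximin volume of Hanneke and Wang \cite{Hanneke} characterizes learnability for arbitrary classes, but determines the query complexity only up to an exponential gap.

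Several of our tools are classical. Splitting a Markov kernel into a dominated part and a contraction is how Doeblin's condition yields quasi-compactness \cite{Yosida}. The norm \eqref{eq:col} is the absolutely summing norm on $\ell^\infty$ \cite{DJT}, and sampling residuals goes back to \cite{Halton}. Our greedy packing resembles Feinstein's construction of codes \cite{Feinstein}, and its spectral consequence is related to higher-order Cheeger inequalities \cite{LOT}. The changes of measure are standard for multi-armed bandits \cite{Mannor,LS}.

\subsection{Outline}
\begin{itemize}
\item Section \ref{sec:algorithm} presents the algorithm and the main result, Theorem \ref{thm:main}.
\item Section \ref{sec:tuning} relates the Doeblin number to the spectrum and treats unknown smoothness.
\item Section \ref{sec:examples} works out three examples, and Section \ref{sec:discussion} describes what remains open.
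\item The appendices contain the proofs.
\end{itemize}

\subsection{Notation}
For a function on $V$ we write $\|f\|=\max_x|f(x)|$. For a matrix we write
\begin{equation}\label{eq:col}
\|T\|=\max_x\sum_y|T(x,y)|,\qquad \col{T}=\sum_y\max_x|T(x,y)|.
\end{equation}
The first is the operator norm induced by $\|\cdot\|$. For $S\subset V$ we set $T(x,S)=\sum_{y\in S}T(x,y)$, and for $w\ge0$ we set $w(S)=\sum_{y\in S}w(y)$. The positive part of $a$ is $a_+$. Constants $c,C$ may change from line to line, and their dependence is specified in each statement.

\section{The Doeblin Sampling Algorithm}\label{sec:algorithm}
Subsection \ref{ssec:problem} defines the function classes and Subsection \ref{ssec:main} states the algorithm. Its two ingredients are constructed in Subsections \ref{ssec:design} and \ref{ssec:U}. Subsection \ref{ssec:result} contains the main result.

\subsection{Problem Formulation}\label{ssec:problem}
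Let $W$ be any nonnegative $V\times V$ matrix, let $D$ be the diagonal matrix of its row sums, and let $\Delta=D-W$. Since symmetry is not required, random walk Laplacians are included. For $t\ge0$,
\begin{equation}\label{eq:resolvent}
R_t=(I+t\Delta)^{-1}=\int_0^\infty e^{-u}e^{-ut\Delta}\,du
\end{equation}
is a stochastic matrix. Its row $x$ is the law of the continuous-time walk started at $x$ and stopped at an exponential time of mean $t$. For symmetric $W$ and $t>0$ it is proportional to the Mat\'ern covariance $(\kappa^2I+\Delta)^{-s}$ of \cite{KSY} with $s=1$ and $\kappa^2=1/t$.

For an integer $r\ge1$ define the modulus of smoothness $\omega_r(f,t)=\|(I-R_t)^rf\|$. Since $I-R_t=tR_t\Delta$, every function $g$ satisfies
\begin{equation}\label{eq:Kfunctional}
\omega_r(f,t)\le 2^r\|f-g\|+\omega_r(g,t)\le2^r\|f-g\|+t^r\|\Delta^rg\|.
\end{equation}
For $\nu>0$ and $r=\lceil\nu/2\rceil$, the H\"older ball of order $\nu$ is
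\[
\F=\bigl\{f:\ \|f\|\le1,\ \ \omega_r(f,t)\le t^{\nu/2}\text{ for all }t>0\bigr\}.
\]
When $\nu=2r$, the second condition says exactly that $\|\Delta^rf\|\le1$. Otherwise it is the resolvent description of a real interpolation space \cite{Komatsu}, which on a closed manifold gives $C^\nu$ for noninteger $\nu$. Other radii are obtained by rescaling $f$ and $W$.

An algorithm knows the graph. It chooses $z_1,\dots,z_L\in V$, adaptively and possibly at random, and observes
\[
y_\ell=f(z_\ell)+\eta_\ell,\qquad \eta_\ell\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2),
\]
where $\sigma\ge0$ is known. Call $z$ an \emph{$\eps$-maximizer} if $\max f-f(z)\le\eps$. Let $\Lopt=\Lopt(\eps,\delta)$ be the least $L$ for which some algorithm returns an $\eps$-maximizer with probability at least $1-\delta$, for every $f\in\F$. Define $\Lest$ in the same way for the task of returning $\widehat f$ with $\|\widehat f-f\|\le\eps$. Finally, let
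\[
\Omega=\max_{f\in\F}\,(\max f-\min f)\le2 .
\]
Every vertex is an $\eps$-maximizer when $\eps\ge\Omega$, so only smaller $\eps$ is of interest.

\begin{remark}
In \cite{KSY} regret is evaluated at the best query point, which the algorithm need not be able to identify. We require the algorithm to name its answer. Our upper bounds transfer to their criterion at the cost of one more query. Our lower bounds concern the returned point.
\end{remark}

\subsection{Main Algorithm}\label{ssec:main}
The algorithm uses a matrix $U$, constructed below, and the associated sampling distribution
\begin{equation}\label{eq:q}
q(y)=\frac1J\max_x|U(x,y)|,\qquad J=\col U .
\end{equation}
Given a current estimate $g$, an \emph{update with $n$ queries} draws $z_1,\dots,z_n$ independently from $q$, observes $y_1,\dots,y_n$, and returns
\begin{equation}\label{eq:update}
g^+=U^2\Bigl(g+\frac1n\sum_{\ell=1}^n\frac{y_\ell-g(z_\ell)}{q(z_\ell)}\,\mathbf 1_{\{z_\ell\}}\Bigr).
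\end{equation}

\begin{algorithm}[h]
\caption{Doeblin sampling}\label{alg}
\begin{algorithmic}
\REQUIRE Weights $W$; order $r$; scale $t$; accuracy $\eps$; confidence $\delta$; noise level $\sigma$.
\STATE Compute $U$ from \eqref{eq:U} and $q,J$ from \eqref{eq:q}. Set $g=0$ and $H=\lceil\log_2(1/\eps)\rceil$.
\FOR{$k=1,\dots,H$}
\STATE Update $g$ with $\lceil36\cdot64^rJ\log(4JH/\delta)\rceil$ queries.
\ENDFOR
\STATE Update $g$ with $\lceil36\cdot64^rJ(1+\sigma/\eps)^2\log(4J/\delta)\rceil$ queries.
\ENSURE $\widehat f=g$ and a maximizer $\widehat z$ of $\widehat f$.
\end{algorithmic}
\end{algorithm}

The first $H$ updates reduce the variance caused by the random locations, and the last one averages out the noise. The locations do not depend on the observations, so all queries can be made in parallel.

\subsection{Choice of Design: The Doeblin Number}\label{ssec:design}
Call $w:V\to[0,\infty)$ \emph{feasible} at scale $t$ if
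\begin{equation}\label{eq:feasible}
\sum_y\bigl(R_t(x,y)-w(y)\bigr)_+\le\frac12\qquad\text{for every }x\in V .
\end{equation}
The Doeblin number is
\[
K(t)=2\min\{w(V):\ w\text{ is feasible at scale }t\}.
\]
It is the value of a linear program with $O(N^2)$ variables and constraints. Feasibility is equivalent to
\begin{equation}\label{eq:doeblin}
R_t(x,S)\le w(S)+\tfrac12\qquad\text{for all }x\in V,\ S\subset V .
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $K$ is nonincreasing, and $1\le K(t)\le K(0)=N$.
\item[(b)] If $\|R_t-T\|\le1/2$, then $K(t)\le2\col T$.
\item[(c)] If $t\min_xD(x,x)\ge1$, then $K(t)\le2\col{D^{-1}W}$.
\end{enumerate}
\end{lemma}

\subsection{Choice of Reconstruction Matrix}\label{ssec:U}
Let $w$ attain the minimum defining $K(t)$, and set
\begin{equation}\label{eq:U}
E(x,y)=\bigl(R_t(x,y)-w(y)\bigr)_+,\qquad U=I-(I-E)^{-r}(I-R_t)^r .
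\end{equation}
Without the factor $(I-E)^{-r}$ this would be the iterated Tikhonov filter. That filter has the right bias, but its column norm can be far larger than $K(t)$. The extra factor controls the column norm and changes the bias bound only by a constant.

\begin{proposition}\label{prop:U}
For every graph, $r\ge1$, $t\ge0$ and $f:V\to\R$,
\[
\|U\|\le4^r,\qquad 1\le\col U\le4^rK(t),\qquad \|f-Uf\|\le2^r\omega_r(f,t).
\]
\end{proposition}

\begin{proposition}\label{prop:upper}
Let $\eps,\delta\in(0,1/4]$. Algorithm \ref{alg} makes at most
\[
C\,K(t)\Bigl(\frac{\sigma^2}{\eps^2}+\log^2\frac1\eps\Bigr)\log\frac{K(t)}\delta
\]
queries, where $C$ depends only on $r$. For every $f$ with $\|f\|\le1$, with probability at least $1-\delta$,
\[
\|\widehat f-f\|\le4\cdot8^r\omega_r(f,t)+\eps .
\]
\end{proposition}

By \eqref{eq:Kfunctional}, if $f$ is only known to be uniformly close to a smooth function, the discrepancy enters this bound with a factor that depends on $r$ alone.

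\subsection{Main Result: Query Complexity}\label{ssec:result}
\begin{theorem}\label{thm:main}
For every $\nu>0$ there are $c,C>0$, depending only on $\nu$, with the following property. Take any weighted graph, any $\delta\in(0,1/4]$ and any $0<\eps\le\Omega/128$, and put
\[
K_-=K(C\eps^{2/\nu}),\qquad K_+=K(c\eps^{2/\nu}).
\]
If $\sigma\ge\eps\log(1/\eps)$, then
\begin{align}
cK_-\log\frac{K_-}\delta\ &\le\ \frac{\eps^2}{\sigma^2}\,\Lest\ \le\ CK_+\log\frac{K_+}\delta,\label{eq:est}\\
cK_-\log\frac1\delta\ &\le\ \frac{\eps^2}{\sigma^2}\,\Lopt\ \le\
\begin{cases}CK_+\log(1/\delta),&\nu\le2,\\ CK_+\log(K_+/\delta),&\nu>2.\end{cases}\label{eq:opt}
\end{align}
If $0\le\sigma<\eps\log(1/\eps)$, then
\begin{equation}\label{eq:noiseless}
\frac{cK_-}{\log(2K_-)}\ \le\ \Lopt\ \le\ CK_+\log\frac{K_+}\delta\,\log^2\frac1\eps .
\end{equation}
\end{theorem}

\begin{remark}
Passing from $K_-$ to $K_+$ amounts to multiplying $\eps$ by a constant. In this sense \eqref{eq:est} is sharp, and so is \eqref{eq:opt} when $\nu\le2$ or $\delta\le1/K_+$. For comparison, finding an $\eps$-optimal arm among $K$ unrelated arms takes on the order of $K\sigma^2\eps^{-2}\log(1/\delta)$ queries \cite{EvenDar,Mannor}. The graph therefore reduces the effective number of arms from $N$ to $K(\eps^{2/\nu})$. Since Algorithm \ref{alg} is nonadaptive, no acquisition function improves on it in the worst case by more than the stated logarithms.
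\end{remark}

The distinction at $\nu=2$ in \eqref{eq:opt} is necessary.

\begin{proposition}\label{prop:counter}
Let $\nu>2$, $\sigma=1$ and $\delta=1/4$. For all $c,C>0$ there are a directed graph and $0<\eps\le\Omega/128$ such that $\Lopt>C\eps^{-2}K(c\eps^{2/\nu})$.
\end{proposition}

\section{Estimation of the Doeblin Number and Tuning of the Scale}\label{sec:tuning}
\subsection{Spectral Estimates}
For symmetric $W$, let $\Ne(\lambda)$ be the number of eigenvalues of $\Delta$ in $[0,\lambda]$, counted with multiplicity.

\begin{theorem}\label{thm:spectral}
For every symmetric $W$ and every $t>0$,
\[
\frac2{25}\,\Ne\Bigl(\frac1{10t}\Bigr)\ \le\ K(t)\ \le\ 3\,\Ne\Bigl(\frac{2\log(16N)}t\Bigr).
\]
\end{theorem}

Both the function class and the loss are defined through the uniform norm, and yet no information on eigenvectors is needed. In particular the complexity is stable under rough perturbations. Suppose that the Laplacian of a second undirected graph satisfies $b^{-1}\Delta\preceq\Delta'\preceq b\Delta$, as happens for bounded reweightings and spectral sparsifiers. By the min-max principle its Doeblin number obeys
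\[
K'(t)\le38\,K\Bigl(\frac t{20b\log(16N)}\Bigr),
\]
and the same holds with the two graphs exchanged. No comparison between their H\"older balls is required.

\subsection{Tuning the Scale}
The best scale $t$ depends on the smoothness of $f$. It can be selected from the data at a logarithmic cost.

\begin{corollary}\label{cor:adaptive}
Fix a graph, $r\ge1$, $L\ge2$ and $\delta\in(0,1/4]$. There is an algorithm with at most $L$ queries such that, for every $f$ with $\|f\|\le1$, with probability at least $1-\delta$,
\[
\max f-f(\widehat z)\le C\inf_{t\ge0}\Bigl\{\omega_r(f,t)+(1+\sigma)\sqrt{\frac{K(t)\log L\,\log(L/\delta)}L}\Bigr\},
\]
where $C$ depends only on $r$.
\end{corollary}

\section{Examples}\label{sec:examples}
\subsection{Point Clouds on a Hidden Manifold}
Let $\M\subset\R^d$ be a smooth compact $m$-dimensional submanifold without boundary. Let $V=\{x_1,\dots,x_N\}$ consist of independent samples from a smooth positive density on $\M$.

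\begin{corollary}\label{cor:manifold}
Let $f\in C^\nu(\M)$ with $\nu>0$, and let $2\le L\le N$. Set
\[
h=\Bigl(\frac{\log L}L\Bigr)^{\frac1{2\nu+m}},\qquad W(x,y)=\frac{\mathbf 1\{|x-y|<h\}}{Nh^{m+2}},\qquad t=\frac1{\min_xD(x,x)},\qquad r=\lceil\nu/2\rceil .
\]
Let $\widehat f$ result from one update \eqref{eq:update} with $L$ queries, starting from $g=0$, and let $\widehat z$ maximize $\widehat f$. With probability at least $1-C/L$,
\[
\max_{x\in V}f(x)-f(\widehat z)\le2\|\widehat f-f\|\le C\Bigl(\frac{\log L}L\Bigr)^{\frac\nu{2\nu+m}} .
\]
Here $C$ depends only on $\M$, the density, $\nu$, $\sigma$ and $\|f\|_{C^\nu}$.
\end{corollary}

This is the classical minimax rate for uniform estimation on a known $m$-dimensional domain \cite{Stone}. It is attained here for all $N\ge L$ by a procedure that reads only the adjacency matrix.

To compare with \cite{KSY}, let $f$ be a Mat\'ern sample path with parameter $s$. Up to logarithms, their bound can be written as $(k_N/L)^{1/2}+k_N^{-\nu'/m}$, where $\nu'=s-2m+1/2$ and $k_N$ is a fixed power of $N$. It is informative only for $s>2m-1/2$, and it is never below $L^{-\nu'/(2\nu'+m)}$ or $N^{-1/(4m)}$. The sample path lies in $C^\nu(\M)$ for every $0<\nu<s-m/2$ \cite{RBTR}. Corollary \ref{cor:manifold} therefore covers all $s>m/2$, with a larger exponent and no floor. We do not claim that this rate is Bayes optimal under the Mat\'ern prior.

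\subsection{Graphs with a Weyl Law}
Suppose that $W$ is symmetric and that $\Ne(\lambda)$ is comparable to $\lambda^{m/2}$ on a range of $\lambda$, where $m>0$ need not be an integer. Whenever the arguments in Theorem \ref{thm:spectral} lie in this range,
\[
c\,t^{-m/2}\le K(t)\le C\,t^{-m/2}\log^{m/2}(16N).
\]
By \eqref{eq:est} and \eqref{eq:opt}, both complexities are then $\sigma^2\eps^{-2-m/\nu}$ up to logarithms. The eigenvalue hypothesis used for mean-square estimation in \cite{Kirichenko} thus suffices for uniform estimation and optimization over $\F$.

\subsection{The Hypercube}
Let $V=\{0,1\}^n$ with unit weights on the edges, and fix $t>0$. Up to time $2t$, the coordinates of the walk differ from their initial values independently, each with probability at most $p=(1-e^{-4t})/2$. Fix $p'\in(p,1/2)$ and let $B_x$ be the Hamming ball of radius $p'n$ around $x$. For large $n$ we have $R_t(x,B_x)\ge(1-e^{-2})(1-o(1))\ge3/4$. By \eqref{eq:doeblin}, every feasible $w$ has $w(B_x)\ge1/4$. Averaging over $x$ and applying Hoeffding's inequality gives
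\[
K(t)\ge\frac{N}{2|B_x|}\ge\frac12e^{2(1/2-p')^2n}.
\]
Thus $K(t)$ is at least a positive power of $N$. The eigenvalues are $2j$ with multiplicity $\binom nj$, so $\Ne(\lambda)=N^{o(1)}$ whenever $\lambda=o(\log N)$. Hence the logarithm in Theorem \ref{thm:spectral} cannot be replaced by any $o(\log N)$.

\section{Discussion}\label{sec:discussion}
A single computable function of the graph governs the cost of optimization and of uniform estimation at all orders of smoothness. Three questions remain.

\paragraph{The Logarithm for $\nu>2$}
At fixed confidence, the worst-case factor missing from the lower bound in \eqref{eq:opt} is unbounded and at most $\log K$. We have not determined its order. The graphs in Proposition \ref{prop:counter} force only an iterated logarithm.

\paragraph{Cumulative and Instance-Dependent Regret}
Our results concern the worst case over $\F$ and do not charge for poor queries. A theory that adapts to the near-optimal set of a particular objective would need a local version of Proposition \ref{prop:U}.

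\paragraph{Computation}
Forming $U$ takes time polynomial in $N$ and no evaluations of $f$. Very large graphs would call for an approximation that avoids dense matrices.

\appendix

\section{Proofs of Lemma \ref{lem:basic} and Propositions \ref{prop:U} and \ref{prop:upper}}
We will use the inequality
\begin{equation}\label{eq:ideal}
\col{XTY}\le\|X\|\,\col T\,\|Y\| .
\end{equation}
To see it, put $\tau(y)=\max_x|T(x,y)|$. Then $|(XTY)(x,z)|\le\|X\|\sum_y\tau(y)|Y(y,z)|$ for every $x$, and we sum over $z$.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) For $0\le s<t$ we have $R_t=\bigl(\frac stI+(1-\frac st)R_t\bigr)R_s$. The rows of $R_t$ are therefore convex combinations of the rows of $R_s$. The left side of \eqref{eq:feasible} is convex in the row, so feasibility at $s$ implies feasibility at $t$. Taking $S=V$ in \eqref{eq:doeblin} gives $K\ge1$, and $R_0=I$ gives $K(0)=N$.

(b) The function $w(y)=\max_x|T(x,y)|$ is feasible, because $(R_t(x,y)-w(y))_+\le|R_t(x,y)-T(x,y)|$.

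(c) From $(I+tD-tW)R_t=I$ we obtain
\[
R_t=(I+tD)^{-1}+\bigl[(I+tD)^{-1}tD\bigr](D^{-1}W)R_t .
\]
The first term has norm at most $1/2$. Apply (b) and \eqref{eq:ideal} to the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:U}]
Let $A=R_t-E$, so that $A(x,y)=\min\{R_t(x,y),w(y)\}$. Then $\|A\|\le1$ and $\col A\le K(t)/2$. Since $\|E\|\le1/2$, the matrix $B=(I-E)^{-1}$ exists and $\|B\|\le2$. The identity $f-Uf=B^r(I-R_t)^rf$ gives the third claim.

For any square matrices, $X^r-Y^r=\sum_{j=0}^{r-1}X^{r-1-j}(X-Y)Y^j$. Take $X=I-E$ and $Y=I-R_t$, so that $X-Y=A$. This gives
\[
U=B^r(X^r-Y^r)=\sum_{j=0}^{r-1}B^{j+1}A(I-R_t)^j .
\]
Since $\sum_{j<r}2^{j+1}2^j\le4^r$, we get $\|U\|\le4^r$, and \eqref{eq:ideal} gives $\col U\le4^rK(t)$. Finally $U\mathbf 1=\mathbf 1$, so $\col U\ge1$.
\end{proof}

The next lemma explains why \eqref{eq:update} applies $U$ twice. The second application replaces a union bound over $V$ by an average with respect to $q$.

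\begin{lemma}\label{lem:update}
Fix $f,g$ and $\delta\in(0,1/2]$, and let $\Lambda=\log(2J/\delta)$. If $n\ge J\Lambda$, then with probability at least $1-\delta$ the update \eqref{eq:update} satisfies
\[
\|g^+-f\|\le2\cdot8^r\omega_r(f,t)+3\cdot8^r\bigl(\|g-f\|+\sigma\bigr)\sqrt{J\Lambda/n}.
\]
\end{lemma}

\begin{proof}
By Proposition \ref{prop:U}, $\|f-U^2f\|\le(1+4^r)\|f-Uf\|\le2\cdot8^r\omega_r(f,t)$. It remains to bound $g^+-U^2f$. Put $\phi=f-g$ and $b=\|\phi\|+\sigma$; we may assume $b>0$. Then $g^+-U^2f=U\zeta$, where
\[
\zeta(x)=\frac1n\sum_{\ell=1}^n\bigl(X_\ell(x)-\E X_\ell(x)\bigr),\qquad X_\ell(x)=\frac{U(x,z_\ell)}{q(z_\ell)}\bigl(\phi(z_\ell)+\eta_\ell\bigr).
\]
A standard Gaussian $G$ has $1\le\E|G|^k\le k!/2$ for integers $k\ge2$. Since $|U(x,z)|\le Jq(z)$ and $\|U\|\le4^r$, it follows that $\E|X_\ell(x)|^k\le4^rJ^{k-1}b^kk!/2$. Hence, for $|s|Jb\le1/2$,
\[
\log\E e^{s(X_\ell(x)-\E X_\ell(x))}\le\sum_{k\ge2}\frac{|s|^k\,\E|X_\ell(x)|^k}{k!}\le4^rJb^2s^2 .
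\]
Set $v=4^rJb^2/n$, $\lambda=\sqrt{\Lambda/v}$ and $\theta=2\sqrt{v\Lambda}$. The hypothesis on $n$ gives $\lambda Jb/n\le1/2$, so $\E e^{\pm\lambda\zeta(x)}\le e^{\lambda^2v}=e^\Lambda$. Using $a_+\le e^{\lambda a}/\lambda$,
\[
\E\bigl(|\zeta(x)|-\theta\bigr)_+\le\frac2\lambda e^{\Lambda-\lambda\theta}=\frac\delta{J\lambda}.
\]
By Markov's inequality, $Z=J\sum_yq(y)(|\zeta(y)|-\theta)_+$ is at most $1/\lambda$ with probability at least $1-\delta$. Since $\Lambda\ge1$, we have $1/\lambda\le\sqrt{v\Lambda}$. On this event, for all $x$ simultaneously,
\[
|U\zeta(x)|\le\|U\|\theta+Z\le3\cdot4^r\sqrt{v\Lambda}=3\cdot8^rb\sqrt{J\Lambda/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The number of queries follows from $J\le4^rK(t)$. Let $e_k=\|g-f\|$ after $k$ updates, and let $\beta=2\cdot8^r\omega_r(f,t)$. Apply Lemma \ref{lem:update} conditionally on the past, with failure probability $\delta/(2H)$ in each of the first $H$ updates and $\delta/2$ in the last. With probability at least $1-\delta$ none fails. Then $e_0\le1$ and $e_k\le\beta+(e_{k-1}+\sigma)/2$ for $k\le H$, so $e_H\le2\beta+\sigma+\eps$. Consequently
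\[
e_{H+1}\le\beta+\frac{\eps}{2(\eps+\sigma)}(e_H+\sigma)\le2\beta+\eps .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
Throughout, $r=\lceil\nu/2\rceil$ and constants depend only on $\nu$. Since $K$ is monotone, it is enough to prove each inequality with its own constants. Note that $\eps\le1/64$.

\subsection{Upper Bounds}
Run Algorithm \ref{alg} with accuracy $\eps/4$ and with $t$ given by $4\cdot8^rt^{\nu/2}=\eps/4$. By Proposition \ref{prop:upper}, $\|\widehat f-f\|\le\eps/2$ with probability at least $1-\delta$, and then $\widehat z$ is an $\eps$-maximizer. This proves all the upper bounds except the case $\nu\le2$ of \eqref{eq:opt}. It also proves that case when $\delta\le1/K(t)$.

Let $\nu\le2$, keep the same $t$, write $K=K(t)$, and suppose $\delta>1/K$. We use median elimination \cite{EvenDar}: among $k$ arms, it finds one within $\eps'$ of the best with probability at least $1-\delta'$, using at most $Ck(1+\sigma^2/\eps'^2)\log(2/\delta')$ queries. The result is stated there for bounded rewards. Its proof uses only the sub-Gaussian tail bound for sample means, so it applies to our noise.

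Let $x^*$ maximize $f$, and set $\gamma=f(x^*)-f\ge0$ and $G=\{\gamma\le\eps/2\}$. Since $r=1$,
\[
R_t\gamma(x^*)=(I-R_t)f(x^*)\le t^{\nu/2}\le\eps/8 .
\]
Markov's inequality gives $R_t(x^*,G)\ge3/4$, so the optimal $w$ has $w(G)\ge1/4$ by \eqref{eq:doeblin}. A draw from $w/w(V)$ thus lies in $G$ with probability at least $1/(2K)$.

As in \cite{Hanneke}, we now sample a set of arms. Draw $\lceil4K\rceil$ points from $w/w(V)$ and run median elimination on them with $\eps'=\eps/4$ and $\delta'=1/4$. This yields a $3\eps/4$-maximizer with probability at least $1-e^{-2}-1/4>1/2$. Repeat this $k=\lceil\log_2(2/\delta)\rceil$ times independently, and run median elimination on the $k$ outputs with $\eps'=\eps/4$ and $\delta'=\delta/2$. The result is an $\eps$-maximizer with probability at least $1-\delta$. Since $k\le CK$ and $\sigma\ge\eps$, at most $CK\sigma^2\eps^{-2}\log(1/\delta)$ queries are used.

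\subsection{Construction of Bumps}
\begin{lemma}\label{lem:bumps}
For every $t>0$ there are $M\ge K(16rt)/6$ functions $g_1,\dots,g_M\ge0$ such that $\sum_ig_i\le1$, $\max g_i\ge1/8$ for each $i$, and
\[
\omega_r\Bigl(\sum_i\theta_ig_i,\,s\Bigr)\le2^r\|\theta\|_\infty(s/t)^{\nu/2}\qquad\text{for all }\theta\in\R^M,\ s>0 .
\]
\end{lemma}

\begin{proof}
Put $T=16rt$ and $n=\lceil K(T)/2\rceil$. We choose $x_1,\dots,x_n$ inductively. Let $w_0=0$ and $w_j=\max_{i\le j}R_T(x_i,\cdot)$. For $j<n$ we have $w_j(V)\le j<K(T)/2$, so $w_j$ is not feasible at scale $T$. Choose $x_{j+1}$ violating \eqref{eq:feasible}. Then $w_{j+1}(V)>w_j(V)+1/2$.

Partition $V$ into sets $S_1,\dots,S_n$ according to which index attains the maximum in $w_n$, breaking ties arbitrarily. Then $\sum_iR_T(x_i,S_i)=w_n(V)>n/2$. Each term is at most one, so more than $n/3$ of the terms are at least $1/4$. Relabel those indices $1,\dots,M$ and set
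\[
g_i=R_t^r\mathbf 1_{S_i}.
\]
These functions are nonnegative and their sum is at most one. Since $R_T(I-R_t)=(t/T)(I-R_T)R_t$, we have $\|R_T(I-R_t^r)\|\le2rt/T=1/8$. Therefore
\[
\max g_i\ge R_Tg_i(x_i)\ge R_T(x_i,S_i)-1/8\ge1/8 .
\]
Finally, $g=\sum_i\theta_ig_i$ equals $R_t^r\phi$ for some $\phi$ with $\|\phi\|\le\|\theta\|_\infty$. Thus $\|g\|\le\|\theta\|_\infty$ and $\|\Delta^rg\|=t^{-r}\|(I-R_t)^r\phi\|\le(2/t)^r\|\theta\|_\infty$. By \eqref{eq:Kfunctional}, $\omega_r(g,s)\le2^r\|\theta\|_\infty\min\{1,(s/t)^r\}$. The last claim follows because $\nu/2\le r$.
\end{proof}

\subsection{Lower Bounds}
Set $a=32\eps$ and $t=(2^{r+1}a)^{2/\nu}$, and take the bumps of Lemma \ref{lem:bumps}. Write $K=K(16rt)$ and $f_\theta=a\sum_i\theta_ig_i$. Since $2a\le1$, we have $f_\theta\in\F$ whenever $\|\theta\|_\infty\le2$. Also $\sum_ig_i(x)^2\le1$ for every $x$.

Fix an algorithm with $L$ queries that meets the relevant guarantee, and let $\Pb_f$ be the law of its transcript and output. We use the chain rule \cite[Lemma 15.1]{LS}, valid for $\sigma>0$, and a consequence of the data processing inequality, valid for any event $G$:
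\begin{equation}\label{eq:KL}
\KL(\Pb_f\|\Pb_{f'})=\frac1{2\sigma^2}\E_f\sum_{\ell=1}^L(f-f')(z_\ell)^2,\qquad
\KL(\Pb\|\Pb')\ge\Pb(G)\log\frac1{\Pb'(G)}-\log2 .
\end{equation}

\paragraph{Optimization with $M<64$.}
Take a function in $\F$ with oscillation $\Omega$. Subtract a constant and scale it down to obtain $f\in\F$ with $\max f=-\min f=3\eps/2$. The $\eps$-maximizers of $f$ and of $-f$ form disjoint sets, so $L\ge1$. If $\sigma>0$, then \eqref{eq:KL} gives
\[
\frac{9L\eps^2}{2\sigma^2}\ge\frac34\log\frac1\delta-\log2\ge\frac14\log\frac1\delta .
\]
Since $K<384$, the lower bounds in \eqref{eq:opt} and \eqref{eq:noiseless} follow.

\paragraph{Optimization with $M\ge64$.}
Let $G_i$ be the event $\{g_i(\widehat z)\ge1/16\}$. At most $16$ of these events occur at once. If $\widehat z$ is an $\eps$-maximizer of $ag_i$, then $G_i$ occurs, so $\Pb_{ag_i}(G_i^c)\le\delta$. Summing \eqref{eq:KL} over $i$,
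\[
\frac{La^2}{2\sigma^2}\ge\sum_i\KL(\Pb_0\|\Pb_{ag_i})\ge(M-16)\log\frac1\delta-M\log2\ge\frac M4\log\frac1\delta .
\]
This proves the lower bound in \eqref{eq:opt}.

\paragraph{Small noise with $M\ge64$.}
Exact queries can simulate noisy ones, so we may assume $\sigma=0$. Let $\rho^{-2}=2\cdot64^2\log(20M)$, and let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\R^M$. Run the algorithm on $f_\theta$. Let $\mathbb Q_i$ be the law of the transcript and output when $\theta\sim\mathcal N(\mathbf e_i,\rho^2I)$, and let $\mathbb Q_0$ be the law when $\theta\sim\mathcal N(0,\rho^2I)$.

In the first case $\|\theta-\mathbf e_i\|_\infty\le1/64$ with probability at least $9/10$. On that event $f_\theta\in\F$ and $\|f_\theta-ag_i\|\le a/64$, so every $\eps$-maximizer of $f_\theta$ has $g_i\ge1/16$. Hence $\mathbb Q_i(G_i)\ge0.65$, while the average of $\mathbb Q_0(G_i)$ over $i$ is at most $1/4$. Pinsker's and Jensen's inequalities give $\sum_i\KL(\mathbb Q_0\|\mathbb Q_i)\ge0.32M$.

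Each query is a linear measurement of $\theta$. After Gram--Schmidt orthogonalization and removal of redundant queries, the algorithm observes $\langle u_\ell,\theta\rangle$ for at most $L$ adaptively chosen orthonormal vectors $u_\ell$. Given the past, this observation has law $\mathcal N(u_\ell(i),\rho^2)$ under $\mathbb Q_i$ and $\mathcal N(0,\rho^2)$ under $\mathbb Q_0$. The chain rule gives $\sum_i\KL(\mathbb Q_0\|\mathbb Q_i)\le L/(2\rho^2)$. Thus $L\ge0.64M\rho^2$, which proves the lower bound in \eqref{eq:noiseless}.

\paragraph{Estimation.}
We first reduce the overlap of the bumps. Let $p_i$ maximize $g_i$. Keep each index independently with probability $1/64$. Given that $i$ is kept, Markov's inequality shows that the other kept bumps sum to at most $1/32$ at $p_i$ with probability at least $1/2$. There is therefore a set $\mathcal I$ of size $M'\ge M/128$ such that $\sum_{j\in\mathcal I\setminus\{i\}}g_j(p_i)\le1/32$ for all $i\in\mathcal I$.

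For $\theta\in\{0,1\}^{\mathcal I}$, extended by zero, we have $f_\theta(p_i)\ge4\eps$ if $\theta_i=1$ and $f_\theta(p_i)\le\eps$ if $\theta_i=0$. Thresholding $\widehat f(p_i)$ at $5\eps/2$ thus gives an estimate $\widehat\theta$ with $\Pb_\theta(\widehat\theta=\theta)\ge1-\delta$, where $\Pb_\theta=\Pb_{f_\theta}$.

Let $\theta^i$ denote $\theta$ with coordinate $i$ flipped. Then $\sum_i\Pb_\theta(\widehat\theta=\theta^i)\le\delta$. Apply \eqref{eq:KL} to the event $\{\widehat\theta=\theta^i\}$, average uniformly over $\theta$ and $i$, and use Jensen's inequality:
\[
\operatorname*{avg}_{\theta,i}\KL(\Pb_{\theta^i}\|\Pb_\theta)\ge\frac34\log\frac{M'}\delta-\log2\ge\frac14\log\frac{M'}\delta .
\]
The map $(\theta,i)\mapsto(\theta^i,i)$ is a bijection. The left side therefore equals the average of $\KL(\Pb_\theta\|\Pb_{\theta^i})$, which is at most $La^2/(2\sigma^2M')$. Since $M'\ge\max\{1,K/768\}$, the lower bound in \eqref{eq:est} follows. \qed

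\section{Proof of Proposition \ref{prop:counter}}
\paragraph{The graph.}
Fix an integer $k\ge8$, a power of two $\gamma\ge2$, and $t_0>0$, all to be chosen. Set $n_1=1$, $n_{j+1}=\gamma2^{n_j}$ and $n=n_k$. For $1\le j\le k$, divide $\{1,\dots,n\}$ into consecutive blocks of length $n_j$. The layer $V_j$ consists of all pairs $(b,\pi)$, where $b$ is such a block and $\pi\in\{\pm1\}^b$. The layer $V_0$ is a single vertex.

Define a stochastic matrix $P$ as follows. From $(b,\pi)\in V_j$ with $j\ge2$, restrict $\pi$ to a uniformly chosen subblock of length $n_{j-1}$. From $V_1\cup V_0$, move to $V_0$. For $1\le j<k$, the columns indexed by $V_j$ contribute $|V_j|n_j/n_{j+1}=n/\gamma$ to $\col P$. Hence $\col P\le kn/\gamma$. With $W=P/t_0$, Lemma \ref{lem:basic}(c) gives
\begin{equation}\label{eq:counterK}
K(t)\le2kn/\gamma\qquad\text{for }t\ge t_0 .
\end{equation}

\paragraph{The objectives.}
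Let $\alpha=\nu/2>1$. For $\theta\in\{\pm1\}^n$ set $h_\theta(b,\pi)=|b|^{-1}\sum_{i\in b}\theta_i\pi_i$, with $h_\theta=0$ on $V_0$, and
\[
f_\theta=a\bigl(j^\alpha+\tfrac14j^{\alpha-1}h_\theta\bigr)\qquad\text{on }V_j .
\]
We claim that $\omega_r(f_\theta,t)\le C_\nu a(t/t_0)^\alpha$, where $C_\nu$ depends only on $\nu$. By scaling, assume $t_0=1$. Let $h$ be $h_\theta$ or $1$, and let $\chi$ vanish on $(-\infty,0]$. Then $\Delta(\chi(j)h)=(\nabla\chi)(j)h$, where $\nabla$ is the backward difference.

Take $\chi(u)=(u_+)^\beta$ with $\beta\in\{\alpha,\alpha-1\}$. Since $0<\beta\le r$, the sequence $\nabla^r\chi$ is bounded, and \eqref{eq:Kfunctional} gives the claim for $t\le1$. For $t\ge1$, a smooth cutoff on $[t,2t]$ splits $\chi$ into a part bounded by $(2t)^\beta$ and a smooth part whose $r$th derivative is $O(t^{\beta-r})$. Then \eqref{eq:Kfunctional} gives the claim again.

Set $a=t_0^\alpha/C_\nu$ and $\eps=ak^{\alpha-1}/16$. The ratio $\eps^{2/\nu}/t_0$ depends only on $k$ and $\nu$, and tends to infinity with $k$. Choose $k$ so that $c\eps^{2/\nu}\ge t_0$. Then choose $t_0$ so small that $\|f_\theta\|\le1$. Now $f_\theta\in\F$ and $\Omega\ge ak^\alpha\ge128\eps$.

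\paragraph{The lower bound.}
The maximum of $f_\theta$ is attained in $V_k$ at $\pi=\theta$. Since $k^\alpha-(k-1)^\alpha\ge k^{\alpha-1}$, every $\eps$-maximizer lies in $V_k$, and it differs from $\theta$ in at most $n/8$ coordinates. A successful algorithm therefore estimates $\theta$ with expected Hamming error at most $3n/8$.

For uniformly random $\theta$, the probability of error in coordinate $i$ is at least $\frac12\bigl(1-\operatorname{avg}_\theta\mathrm{TV}(\Pb_\theta,\Pb_{\theta^i})\bigr)$. So the average of $\mathrm{TV}(\Pb_\theta,\Pb_{\theta^i})$ over $\theta$ and $i$ is at least $1/4$. By Pinsker's and Jensen's inequalities, the average of $\KL(\Pb_\theta\|\Pb_{\theta^i})$ is at least $1/8$. On the other hand, at any $x\in V_j$ with $j\ge1$,
\[
\sum_i(f_\theta-f_{\theta^i})(x)^2=\frac{a^2j^{2\alpha-2}}{4n_j}\le64\eps^2 .
\]
By \eqref{eq:KL}, $L\ge n/(256\eps^2)$. In view of \eqref{eq:counterK}, any $\gamma>512Ck$ completes the proof. \qed

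\section{Proofs of Theorem \ref{thm:spectral} and Corollary \ref{cor:adaptive}}
\begin{proof}[Proof of Theorem \ref{thm:spectral}]
For the lower bound, write $R_t=A+E$ as in the proof of Proposition \ref{prop:U}. By symmetry, the columns of $R_t$ sum to one. The nonnegative matrix $E$ has row sums at most $1/2$ and column sums at most $1$, so its spectral norm is at most $2^{-1/2}$ by Schur's test. A unit eigenvector $\psi$ of $\Delta$ with eigenvalue at most $1/(10t)$ therefore satisfies $\|A\psi\|_2\ge\frac{10}{11}-2^{-1/2}>\frac15$. Summing squares over an orthonormal family of such eigenvectors,
\[
\frac1{25}\Ne\Bigl(\frac1{10t}\Bigr)\le\sum_{x,y}A(x,y)^2\le\sum_yw(y)\sum_xR_t(x,y)=\frac{K(t)}2 .
\]

For the upper bound, let $\lambda=2\log(16N)/t$ and $k=\Ne(\lambda)$. Let $\Pi$ be the spectral projection of $\Delta$ for $[0,\lambda]$. The part of the integral \eqref{eq:resolvent} over $u\ge1/4$ is $S=e^{-1/4}e^{-t\Delta/4}R_t$, and $\|R_t-S\|\le1/4$. The matrix $T=\Pi S$ has rank $k$, and
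\[
\|S-T\|\le\sqrt N\,\|S-T\|_{2\to2}\le\sqrt Ne^{-t\lambda/4}=\tfrac14 .
\]
Thus $\|R_t-T\|\le1/2$ and $\|T\|\le3/2$.

Choose $k$ rows $T(x_1,\cdot),\dots,T(x_k,\cdot)$ spanning a parallelepiped of maximal volume. By Cramer's rule, every row of $T$ is a combination of these with coefficients in $[-1,1]$; they form a barycentric spanner \cite{Awerbuch}. Hence $\max_x|T(x,y)|\le\sum_i|T(x_i,y)|$, and so $\col T\le3k/2$. Lemma \ref{lem:basic}(b) gives $K(t)\le3k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
For $0\le s<t$ we have $I-R_s=\bigl(I-(1-\frac st)R_s\bigr)(I-R_t)$, so $\omega_r(f,s)\le2^r\omega_r(f,t)$.

Let $H=\lceil\log_2L\rceil$ and $n=\lfloor L/(2H)\rfloor$. For $1\le k\le H$, let $t_k$ be the least $t\ge0$ with $K(t)\le2^k$, if there is such a $t$. The minimum is attained because $R_t$ is continuous in $t$ and measures of bounded mass form a compact set. At each scale $t_k$, perform one update with $n$ queries from $g=0$ and record a maximizer of the result. Query each recorded vertex $n$ more times, and return the one with the largest sample mean. If $n=0$ or nothing is recorded, return any vertex.

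Fix $t$ attaining the infimum in the statement up to a factor of two. Regret is at most $2$, so we may assume $K(t)\log L\,\log(L/\delta)\le cL$ for a small $c$ depending on $r$. Then $n\ge L/(4H)$, and some $1\le k\le H$ has $K(t)\le2^k\le2K(t)$. For this $k$ we have $t_k\le t$, and Lemma \ref{lem:update} applies at scale $t_k$ with failure probability $\delta/2$. It shows that the $k$th recorded vertex satisfies the claimed bound. With probability at least $1-\delta/2$, the final selection loses at most $2\sigma\sqrt{2\log(4H/\delta)/n}$, which is absorbed in the bound.
\end{proof}

\section{Proof of Corollary \ref{cor:manifold}}
Constants may depend on the quantities listed in the statement, and we may assume that $L$ is large. Since $N\ge L$,
\begin{equation}\label{eq:h}
\frac{\log N}{Nh^m}\le\frac{\log L}{Lh^m}=h^{2\nu}.
\end{equation}
By Chernoff's bound, with probability $1-O(1/N)$ every vertex has between $cNh^m$ and $CNh^m$ neighbors. On this event $t\le Ch^2$, and Lemma \ref{lem:basic}(c) gives $K(t)\le Ch^{-m}$. Therefore $J\log(2JL)\le Ch^{2\nu}L\le L$. By Lemma \ref{lem:update} with $\delta=1/L$, it suffices to prove that $\omega_r(f,t)\le Ch^\nu$ with probability $1-O(1/N)$.

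As in \cite{Green,RosaRousseau}, we compare $\Delta$ with its nonlocal continuum version
\[
\Delta_hg(x)=h^{-m-2}\int_\M\mathbf 1\{|x-y|<h\}\bigl(g(x)-g(y)\bigr)p(y)\,dy,
\]
where $p$ is the sampling density. We claim that for each $k$ and all small $h$,
\begin{equation}\label{eq:nonlocal}
\|\Delta_hg\|_{C^k}\le C_k\|g\|_{C^{k+2}} .
\end{equation}
The function $y\mapsto|x-y|^2$ on $\M$ has a nondegenerate minimum at $x$. By the Morse lemma with parameters \cite[Appendix C.6]{Hormander}, locally in $x$ there are charts $v\mapsto\Psi(x,v)$, jointly smooth in $(x,v)$, with $|\Psi(x,v)-x|=|v|$. Thus
\[
\Delta_hg(x)=h^{-2}\int_{|v|<1}F(x,hv)\,dv,\qquad F(x,v)=\bigl(g(x)-g(\Psi(x,v))\bigr)\mu(x,v),
\]
where the smooth function $\mu$ is the product of the density and the Jacobian. Expand $F$ in $v$. The constant term vanishes and the linear term integrates to zero. At $hv$, the remainder and its $x$-derivatives up to order $k$ are bounded by $Ch^2\|g\|_{C^{k+2}}$. A finite cover of $\M$ gives \eqref{eq:nonlocal}.

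Mollify $f$ in charts at scale $h$, using a kernel with sufficiently many vanishing moments. This gives a smooth $g$ with
\[
\|f-g\|_{C^0}\le Ch^\nu,\qquad\|g\|_{C^k}\le Ch^{-(k-\nu)_+}\quad(0\le k\le2r).
\]
Let $g_j=\Delta_h^jg$. By \eqref{eq:nonlocal}, $\|g_r\|_{C^0}\le Ch^{\nu-2r}$, and $\|g_j\|_{C^1}\le Ch^{-2j-1}$ for $j<r$.

On $V$ set $e_j=\Delta g_j-g_{j+1}$ for $j<r$. Conditionally on $x_i$, the quantity $N\Delta g_j(x_i)$ is a sum of $N-1$ independent terms. Each has mean $g_{j+1}(x_i)$, which is at most $Ch^{-1}\|g_j\|_{C^1}$ in absolute value. Each is bounded by $Ch^{-m-1}\|g_j\|_{C^1}$ and has variance at most $Ch^{-m-2}\|g_j\|_{C^1}^2$. Bernstein's inequality, a union bound and \eqref{eq:h} give, with probability $1-O(1/N)$,
\[
\|e_j\|\le Ch^{\nu-1}\|g_j\|_{C^1}\le Ch^{\nu-2j-2}\qquad(0\le j<r).
\]
Iterating the identity $(I-R_t)g_j=tR_t(g_{j+1}+e_j)$ yields
\[
(I-R_t)^rg=t^rR_t^rg_r+\sum_{j=0}^{r-1}t^{j+1}R_t^{j+1}(I-R_t)^{r-1-j}e_j .
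\]
Since $t\le Ch^2$ and $\|R_t\|=1$, every term is at most $Ch^\nu$ in the uniform norm. By \eqref{eq:Kfunctional}, $\omega_r(f,t)\le Ch^\nu$. \qed

\end{document}
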